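\documentclass{amsart}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[hidelinks]{hyperref}
\usepackage[ruled,linesnumbered]{algorithm2e}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Step}[1]{\par\smallskip\noindent\texttt{#1}}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}[equation]{Theorem}
\newtheorem{lem}[equation]{Lemma}
\newtheorem{cor}[equation]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[equation]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[equation]{Remark}

\begin{document}
\title[The cost of convex extension]{The cost of a gradient step
outside the constraint set}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Schioppa's smoothed stochastic gradient descent lets its iterates leave
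the constraint set, and uses subgradients of a convex Lipschitz
extension of the objective. We determine what such a subgradient costs
when the objective can be queried only inside the set. A method may
choose any convex extension, may enlarge the Lipschitz constant by any
factor $K$, and need only be correct on average, up to a bias $\eps$.
On a cube of high dimension it still needs order $\eps^{-2}$ queries for
one evaluation, even after exponentially many preliminary queries. For
$K\ge2$ the optimal expected cost of a bounded estimator has order
$1/(K\eps)$. Evaluating the extension itself has this cost for every
$K\ge1$. Each lower bound is matched by an algorithm. Finally, on the
$N$-dimensional cube, the least $K$ that allows an exact extension with
polylogarithmically many queries is $N^{1/4}$, up to logarithmic factors.
\end{abstract}
\maketitle
\tableofcontents

\section{Introduction}
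\subsection{Motivation}
Let $\cC\subset\R^N$ be compact and convex, let $\pi_\cC$ be the
projection onto it, and put $\psi_\cC(y)=\|y-\pi_\cC(y)\|$. To control
the final iterate of stochastic gradient descent, Schioppa \cite{Sch18}
introduced Smoothed Stochastic Gradient Descent (SSGD). It replaces
projections by the penalty $2G\psi_\cC$, where $G$ bounds the
subgradients, and it evaluates subgradients at randomly perturbed
points. Both devices need the sampled function $f$ outside $\cC$. For
functions given only on $\cC$, \cite[Lemma~3.1]{Sch18} supplies the
convex $G$-Lipschitz extension
\begin{equation}\label{eq:min}
 y\mapsto\sup_{x\in\cC}\bigl\{f(x)+\ip{\partial f(x)}{y-x}\bigr\}.
\end{equation}

The $O(\eps^{-6})$ step count of \cite{Sch18} has been superseded by
sharp results on the final iterate of projected SGD \cite{HLPR19,JNN19}.
The need for an extension has not gone away. For example, the
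projection-efficient methods of \cite{TJNO20,ACJJS21} query the
objective outside $\cC$, and \cite{TJNO20} points to a convex extension
as a theoretical substitute when this is impossible. We ask how far the
extension step can be improved.
\begin{itemize}
\item[\textbf{Q1:}] How many queries to $f$ inside $\cC$ does it take to
produce a subgradient, or a value, of \emph{some} convex Lipschitz
extension at a point outside $\cC$?
\end{itemize}

Classical lower bounds \cite{NY83} concern a prescribed target, such as
a minimizer or a proximal point. They do not answer \textbf{Q1}, for
three reasons.
\begin{itemize}
\item[\textbf{I1:}] There is no prescribed target. If the Lipschitz
constant may grow to $KG$, the admissible values at $y$ fill an interval
of length at least $(K-1)G\psi_\cC(y)$.
\item[\textbf{I2:}] Evaluations at different points can coordinate by
making the same queries.
\item[\textbf{I3:}] A stochastic method needs the answer to be correct
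only in expectation.
\end{itemize}

We know of no earlier lower bound that applies to every convex
extension. The closest algorithmic work is \cite{ACJJS21}, on estimators
of proximal points with low bias. The closest impossibility results
concern other function classes: local filters for Lipschitz and monotone
functions on the discrete cube \cite{AJMR12}, where one also exploits
consistency between separate evaluations, and Sobolev extension
operators of bounded depth \cite{FIL14}.

\subsection{Warm-up: explicit extensions}
An \emph{instance} is a convex $f:\cC\to\R$ together with a choice
$\partial f$ of subgradients of norm at most $G$. A \emph{query} at
$x\in\cC$ returns $f(x)$ and $\partial f(x)$, that is, a tangent plane.
In this subsection $G=1$.

Formula \eqref{eq:min} is exponentially expensive. On the unit ball,
compare the zero function with
$\max\{0,\frac35x_1+\frac45\ip wx-\frac45\}$, where $w\perp e_1$ is a
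random unit vector. At $2e_1$ their extensions differ by $2/5$ in value
and by $3/5$ in the first partial derivative. A query at $x$ tells them
apart only if $\ip wx\ge1/4$, which has probability at most
$e^{-(N-1)/32}$.

This says little about \textbf{Q1}. On the same ball, the familiar
radial extension
\[
 f(0)+s\bigl(f(y/s)-f(0)\bigr)+2(s-1),\qquad s=\max\{1,\|y\|\},
\]
is convex and $3$-Lipschitz and takes two queries. See
\cite[App.~A.2]{OOC26} for a version on boxes and
\cite[Lemma~42]{MSSV22} for a related construction. On the cube the
radial construction gives Euclidean Lipschitz constant $O(\sqrt N)$. The
\emph{Shrink and Clip Extension} (SCE, Algorithm~\ref{al:sce}) lowers
this to $5N^{1/4}$.

\begin{algorithm}
\SetKwInOut{Input}{input}\SetKwInOut{Output}{output}
\Input{an instance $f$ on $\cC=[-1,1]^N$ and a point $y\in\R^N$.}
\Output{a value $V$ and a subgradient $v$.}
$s\gets1+N^{-1/4}\psi_\cC(y)$,\quad $u\gets\pi_\cC(y/s)$\;
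query $0$ and $u$\;
$w_i\gets\operatorname{sign}(y_i)$ if $|y_i|>s$, and
$w_i\gets(\partial f(u))_i$ otherwise\;
$b\gets f(u)-f(0)-\ip wu$\;
$V\gets f(0)+s(f(u)-f(0))+\|y-su\|_1+3N^{1/4}\psi_\cC(y)$\;
$v\gets w+(3N^{1/4}+bN^{-1/4})\,\partial\psi_\cC(y)$\;
\caption{Shrink and Clip Extension}\label{al:sce}
\end{algorithm}

To obtain a prescribed constant $K\ge1$ on an arbitrary set, one can use
the extension $f^K$ of McShane \cite{McS34,HU80}, where
\begin{equation}\label{eq:mcshane}
 h^K(y)=\min_{x\in\cC}\{h(x)+K\|y-x\|\}.
\end{equation}
The \emph{Level Cutting Plane Extension} (LCPE,
Algorithm~\ref{al:lcpe}) approximates it, in the spirit of the level
methods of \cite{LNN95}. We count only queries to $f$; computations
involving $\cC$ and planes already obtained are free.

\begin{algorithm}
\SetKwInOut{Input}{input}\SetKwInOut{Output}{output}
\Input{an instance $f$ on $\cC$, a point $y\notin\cC$, $K\ge1$, and a
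number of phases $j\ge0$.}
\Output{$V_j=h^K(y)$ and $v_j=\nabla h^K(y)$.}
$\delta\gets\psi_\cC(y)$,\quad $h\gets$ the tangent plane at $\pi_\cC(y)$\;
\For{$i\gets1$ \KwTo $j$}{
 $\gamma\gets2^{-i}/K$\;
 \Repeat{$h^K(y)\le V+K\gamma^2\delta$}{
  $V\gets h^K(y)$,\quad $\nu\gets\nabla h^K(y)/K$\;
  $x'\gets$ the point nearest to $y$ in
  $\{x\in\cC:\|x-y\|+\ip\nu{x-y}\le9\gamma^2\delta\}$\;
  $h\gets\max\{h,\text{ the tangent plane at }x'\}$\;
 }
}
\caption{Level Cutting Plane Extension}\label{al:lcpe}
\end{algorithm}

\subsection{The general setting}
Fix $d>0$ and $K\ge1$, and let $\cC_d=\{\psi_\cC\le d\}$. A
\emph{$K$-extension} of $f$ is a convex $KG$-Lipschitz function on
$\cC_d$ that equals $f$ on $\cC$.

\begin{defn}[Rules]\label{def:rule}
A \emph{rule} is a randomized, Borel measurable procedure that knows
$\cC,G,K,d$. It first makes up to $2^{N/10}$ adaptive \emph{preliminary}
queries, free of charge. It then receives $y\in\cC_d$, makes further
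adaptive queries, and returns an output. Its \emph{cost} is the largest
possible number of further queries. Its \emph{mean cost} is the
supremum, over $f$ and $y$, of their expected number.

It is a \emph{subgradient rule with parameters $(K,\eps)$} if its output
$v$ always satisfies $\|v\|\le KG$, and every instance has a
$K$-extension $\tilde f$ such that, for all $y\in\cC_d$, the vector
$E[v]$ is within $\eps G$ of a subgradient of $\tilde f$ at $y$.

It is a \emph{value rule with parameters $(K,\eps)$} if its output $V$
always satisfies $|V-f(\pi_\cC(y))|\le KG\psi_\cC(y)$, and every
instance has a $K$-extension $\tilde f$ such that
$|E[V]-\tilde f(y)|\le\eps Gd$ for all $y\in\cC_d$.
\end{defn}

The bound on $v$ is the kind of hypothesis under which \cite{Sch18}
applies Hoeffding's inequality. The interval imposed on $V$ contains
$\tilde f(y)$, so an accurate estimate can always be clipped to it. No
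linearity, monotonicity or continuity is required of $f\mapsto\tilde f$.

Our lower bounds compare two evaluations of the same function. Think of
$-\min_{i\in S\cup S'}x_i$ on the positive orthant, a function of the
type used in \cite{NY83}. From a point $y$ that is $0$ on $S$ and $1$ on
$S'$, a rule sees only $S$. Now lower all these coordinates by $1$. The
queries cannot follow the coordinates in $S$ below zero, so a small
offset in favour of $S'$ makes the rule see only $S'$. The two views are
alike, yet convexity forces the extension to rise by about $1$. Over $J$
such moves the rise is linear in $J$, while the distance to the set
grows like $\sqrt J$. This deals with \textbf{I1}. For \textbf{I2} we
hide the construction under a fixed convex function, except near $y$.
For \textbf{I3} we use only linear inequalities between outputs.

\subsection{Summary}
In the worst case over sets and dimensions, the answer to \textbf{Q1} is
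as follows. Implied constants are absolute, and each order of growth is
asserted when it exceeds an absolute constant.
\begin{itemize}
\item The optimal cost of a subgradient rule is $\Theta(\eps^{-2})$ for
every $K\ge1$ (Theorems~\ref{thm:lcpe} and~\ref{thm:grad}).
\item Its optimal mean cost is $\Theta(1/(K\eps))$ for every $K\ge2$
(Theorems~\ref{thm:mean} and~\ref{thm:grad}).
\item The optimal cost of a value rule is $\Theta(1/(K\eps))$ for every
$K\ge1$ (Theorems~\ref{thm:lcpe} and~\ref{thm:value}).
\item On the $N$-cube, the least $K$ compatible with $\eps=0$ and
polylogarithmic cost is $N^{1/4}$, up to logarithmic factors
(Theorem~\ref{thm:sce} and Corollary~\ref{cor:dim}).
\end{itemize}
Section~\ref{sec:explicit} proves the upper bounds and
Section~\ref{sec:general} the lower bounds. Remark~\ref{rem:ssgd} gives
the consequence for SSGD and describes its scope.

\section{The case of explicit extensions}\label{sec:explicit}
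By scaling we take $G=1$ throughout this section.

\subsection{Analysis of SCE}
\begin{thm}[Analysis of SCE]\label{thm:sce}
As a function of $y\in\R^N$, the value returned by SCE is convex, is
$5N^{1/4}$-Lipschitz, and equals $f$ on $[-1,1]^N$. The vector returned
is a subgradient of this function.
\end{thm}
\begin{proof}
Assume $f(0)=0$ and call the function $\tilde f$. On $\cC$ we have $s=1$
and $u=y$, so $\tilde f=f$ there.

Fix $y$, and put $g=\partial f(u)$ and $I=\{i:|y_i|>s\}$. Each $i\in I$
contributes more than $N^{-1/2}\psi_\cC(y)^2$ to $\psi_\cC(y)^2$. Hence
$|I|\le\sqrt N$, so $\|w\|\le2N^{1/4}$. Also $\|w\|_\infty\le1$. For
$x\in\cC$ we have
$\ip{w-g}{x-u}=\sum_{i\in I}(u_i-g_i)(x_i-u_i)\le0$, and therefore
\begin{equation}\label{eq:sce1}
 f(x)\ge b+\ip wx\quad(x\in\cC),\qquad\text{with equality at }x=u.
\end{equation}
Taking $x=0$ gives $b\le0$. Since $f(u)\ge-\sqrt N$ and
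$\ip wu\le|I|+\sqrt N$, we also have $b\ge-3\sqrt N$.

Let $z\in\R^N$ have its own parameters $s_z,u_z$. By \eqref{eq:sce1} and
$\|z-s_zu_z\|_1\ge\ip w{z-s_zu_z}$,
\begin{equation}\label{eq:sce2}
 \tilde f(z)\ge b+\ip wz+(3N^{1/4}+bN^{-1/4})\psi_\cC(z).
\end{equation}
Equality holds at $z=y$, because $y-su$ is supported on $I$ and has the
signs of $w$ there. The coefficient of $\psi_\cC$ lies in
$[0,3N^{1/4}]$, so the right side is convex and $5N^{1/4}$-Lipschitz.
Thus $\tilde f$ is a supremum of such functions, and a subgradient at
$y$ of the right side is one of $\tilde f$.
\end{proof}

\subsection{Preliminary analysis of LCPE}
Translate so that $y=0\notin\cC$. Put $p=\pi_\cC(0)$, $\delta=\|p\|$ and
$\hat x=x/\|x\|$. For continuous convex $h$, the function $h^K$ is
convex and $K$-Lipschitz, is monotone in $h$, and is at most $h$ on
$\cC$. Since $f$ is $1$-Lipschitz, $f^K=f$ on $\cC$.

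Let $x_h$ attain the minimum defining $h^K(0)$, and put $\nu=-\hat x_h$.
From $\|z-x_h\|\le\|x_h\|+\ip\nu z+\|z\|^2/(2\|x_h\|)$ we get the second
inequality in
\begin{equation}\label{eq:smooth}
 0\le h^K(z)-h^K(0)-K\ip\nu z\le\frac{K\|z\|^2}{2\delta}.
\end{equation}
It forces $\nabla h^K(0)=K\nu$, and the first inequality follows by
convexity. In particular, for $x\in\cC$,
\begin{equation}\label{eq:phi}
 h(x)+K\|x\|\ge h^K(0)+K\phi(x),\qquad
 \phi(x):=\|x\|+\ip\nu x=\tfrac12\|x\|\,\|\hat x+\nu\|^2.
\end{equation}
As $\phi(x_h)=0$, the set from which LCPE picks $x'$ is nonempty.

\begin{lem}\label{lem:step}
Suppose that an iteration of LCPE with $\gamma\le1/2$ replaces $h$ by
$h_1$, and that $h_1^K(0)\le h^K(0)+K\gamma^2\delta$. Then
$f^K(0)-h_1^K(0)\le26\gamma\delta$.
\end{lem}
\begin{proof}
Let $x=x_{h_1}$, $\rho=\|x\|$ and $\rho'=\|x'\|$. Since $h_1\ge h$,
\eqref{eq:phi} gives $\phi(x)\le\gamma^2\delta$.

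\Step{Step 1: Locating the query.}
The point $z=(1-\gamma)x+\gamma p\in\cC$ satisfies
$\delta\le\|z\|\le\rho-\gamma(\rho-\delta)$. The inequality
$\|\hat a-\hat b\|\le2\|a-b\|/\|a\|$, applied to $z$ and $(1-\gamma)x$,
gives $\|\hat z-\hat x\|\le2\gamma\delta/\|z\|$. Hence
\[
 \sqrt{\phi(z)}\le\sqrt{\phi(x)}+\sqrt{\|z\|/2}\,\|\hat z-\hat x\|
 \le(1+\sqrt2)\gamma\sqrt\delta\le3\gamma\sqrt\delta .
\]
So $z$ competes in the definition of $x'$, and $\rho'\le\|z\|$. Put
$e=\|\hat x'-\hat x\|$. By \eqref{eq:phi},
$e\le\sqrt{2\phi(x')/\rho'}+\sqrt{2\phi(x)/\rho}$. We conclude that
\begin{equation}\label{eq:loc}
 \rho-\rho'\ge\gamma(\rho-\delta)\ge0,\qquad
 \rho'e^2\le32\gamma^2\delta.
\end{equation}

\Step{Step 2: Bounding the gap.}
Let $g=\partial f(x')$ and $\sigma=1+\ip g{\hat x}\in[0,2]$. Then
$\|g+\hat x\|^2\le2\sigma$, so
\[
 \ip g{\hat x'-\hat x}=\ip{g+\hat x}{\hat x'-\hat x}+e^2/2
 \le e\sqrt{2\sigma}+e^2/2.
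\]
We have $f^K(0)\le f(x')+K\rho'$ and
$h_1^K(0)\ge f(x')+\ip g{x-x'}+K\rho$. Using $K\ge1$ and \eqref{eq:loc},
\begin{align*}
 f^K(0)-h_1^K(0)
 &\le\rho'\ip g{\hat x'-\hat x}-(\rho-\rho')\sigma\\
 &\le8\gamma\sqrt{\delta\rho\sigma}+16\gamma^2\delta
     -\gamma\rho\sigma+2\gamma\delta.
\end{align*}
Since $8\sqrt{\delta\rho\sigma}\le\rho\sigma+16\delta$, this is at most
$26\gamma\delta$.
\end{proof}

\subsection{Analysis of LCPE}
\begin{thm}[Analysis of LCPE]\label{thm:lcpe}
With $j$ phases LCPE makes at most $106\cdot2^j$ queries, and
\begin{equation}\label{eq:lcpe}
 0\le f^K(y)-V_j\le\frac{26\,\psi_\cC(y)}{K2^j},\qquad
 \|v_j-\nabla f^K(y)\|\le8\cdot2^{-j/2}.
\end{equation}
Hence, for every $\cC$, $d$, $K\ge1$ and $\eps\in(0,1]$, there are a
deterministic subgradient rule of cost $O(\eps^{-2})$ and a
deterministic value rule of cost $O(1+1/(K\eps))$, both with parameters
$(K,\eps)$ and without preliminary queries.
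\end{thm}
\begin{proof}
For $x\in\cC$ and $t=\|x-p\|$ we have $\|x\|^2\ge\delta^2+t^2$. By
Cauchy--Schwarz,
\[
 V_0\ge f(p)+\inf_{t\ge0}\bigl\{K\sqrt{\delta^2+t^2}-t\bigr\}
 \ge f(p)+\delta\sqrt{K^2-1}.
\]
Also $V_0\le V_j\le f^K(0)\le f(p)+K\delta$. So $V_j$ lies in the
interval of Definition~\ref{def:rule}, and the initial gap is at most
$\delta/K$.

By Lemma~\ref{lem:step}, phase $i$ ends with gap at most
$26\gamma\delta$. It therefore begins with gap at most $52\gamma\delta$.
Each iteration but its last reduces the gap by more than
$K\gamma^2\delta$, so it has at most $52\cdot2^i+1$ iterations. This
proves the query bound and the first estimate.

Applying \eqref{eq:smooth} to $h$ and to $f$ gives, for all $z$,
\[
 V_j+\ip{v_j}z\le f^K(z)\le
 f^K(0)+\ip{\nabla f^K(0)}z+\frac{K\|z\|^2}{2\delta}.
\]
Optimizing over $z$ yields
$\|v_j-\nabla f^K(0)\|^2\le2K(f^K(0)-V_j)/\delta\le52\cdot2^{-j}$. Note
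also that $\|v_j\|=K$.

If $y\in\cC$, one query suffices. Indeed the tangent plane at $y$ is
$K$-Lipschitz and lies below $f$ on $\cC$, so it lies below $f^K$
everywhere.
\end{proof}

The mean cost can be reduced by the multilevel randomization of
\cite{BG15}, as in \cite{ACJJS21}. We choose the probabilities so that
the output stays bounded.

\begin{thm}\label{thm:mean}
For every $\cC$, $d$, $K\ge2$ and $\eps\in(0,1]$, there is a subgradient
rule with parameters $(K,\eps)$ and mean cost $O(1+1/(K\eps))$.
\end{thm}
\begin{proof}
For $y\notin\cC$, use LCPE with $K/2$ in place of $K$. By
\eqref{eq:lcpe}, $\|v_j-v_{j-1}\|\le20\cdot2^{-j/2}$. Let $j_*\ge12$ be
least with $8\cdot2^{-j_*/2}\le\eps$. For $12<j\le j_*$ put
$p_j=40\cdot2^{-j/2}/K$; these numbers sum to less than $1$. Return
$v_{12}+(v_j-v_{j-1})/p_j$ with probability $p_j$, and $v_{12}$ with the
remaining probability. The output has norm at most $K$ and mean
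$v_{j_*}$. The mean cost is $O(1+\sum_jp_j2^j)=O(1+2^{j_*/2}/K)$.
\end{proof}

\section{The general case}\label{sec:general}
We first construct pairs of instances, then show that a rule cannot see
both members of a pair, and finally derive the lower bounds. Below,
$C_0$ is a sufficiently large absolute constant.

\subsection{A family of instances}\label{sub:family}
Fix an integer $q\ge1$ and reals $K,\Lambda\ge1$. Put
\begin{equation}\label{eq:par}
\begin{gathered}
 m=2q,\qquad r=3q,\qquad G=3/\sqrt r,\qquad A=KG\sqrt{mr}=3K\sqrt{2q},\\
 J=\lceil64A^2\rceil,\qquad d=\Lambda\sqrt{mrJ},\qquad
 M=64KGd=64A\Lambda\sqrt J.
\end{gathered}
\end{equation}
Then $8A\le\sqrt J\le9A$, $M\ge7J$ and $M\ge64\Lambda$. Let $n$ be a
multiple of $4$ with
\begin{equation}\label{eq:n}
 n\ge2^{26}q^5M^{2+2/q},
\end{equation}
and set
\[
 N=mrn,\qquad \omega=1/\sqrt{rN},\qquad
 \xi=\omega mr=\sqrt{m/n}\le1/64.
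\]
Note that $J\le n/4$. We work on $\cC=[0,H]^N$, for any $H\ge M$.

Split the coordinates into $mr$ \emph{columns} of size $n$, and the
columns into $m$ groups of $r$. A \emph{transversal} $S$ consists of one
coordinate from each column. Let $S_t$ be its part in group $t$, and put
\[
 x(S_t)=\frac1r\sum_{i\in S_t}x_i,\qquad
 a_S(x)=\min_{1\le t\le m}x(S_t).
\]

\begin{defn}[States and moves]
For $0\le k\le J$, a \emph{state of level $k$} is a pair $(y,S)$ with
the following properties. In every column, $y$ has $k$ entries
$-\Lambda$, $n/2$ entries $0$ and $n/2-k$ entries $1$. The set $S$ is a
transversal on which $y=0$.

For $k<J$, a \emph{random move of level $k$} consists of a uniform state
$(y,S)$ of level $k$ and a uniform transversal $S'$ on which $y=1$. We
put $y'=y-\Lambda\one_S-\one_{S'}$.
\end{defn}

The map $(y,S,S')\mapsto(y',S',S)$ is a bijection onto the states of
level $k+1$ equipped with a transversal of their negative entries. Hence
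\begin{equation}\label{eq:rev}
\begin{gathered}
 (y',S')\text{ is a uniform state of level }k+1,\text{ and given it,}\\
 S\text{ is a uniform transversal on which }y'=-\Lambda.
\end{gathered}
\end{equation}
For every state, $y\in\cC_d$, and $\pi_\cC(y)$ is the positive part
$y_+\in\{0,1\}^N$.

Let $B(x)=\omega\sum_i|x_i-1|$. For a state $(y,S)$ and an offset
$\tau$, define $f_{y,S,\tau}=\max_{0\le t\le m}\ell_t$, where
\begin{equation}\label{eq:pieces}
\begin{aligned}
 \ell_0(x)&=B(x)-M,\\
 \ell_t(x)&=B(x)-\omega\|x-y_+\|_1+\tau-x(S_t)\qquad(1\le t\le m).
\end{aligned}
\end{equation}
For $x\ge0$,
\[
 B(x)-\omega\|x-y_+\|_1=\omega\sum_{i:\,y_i\le0}\max\{1-2x_i,-1\}.
\]
So every piece is a sum of convex functions of single coordinates. Its
vector of right derivatives is a subgradient on $\cC$ of norm at most
$2\omega\sqrt N+r^{-1/2}=G$. We answer each query with the value and the
right derivatives of the first maximal piece. This makes $f_{y,S,\tau}$
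an instance.

Given a move and $0\le\tau\le M-1$, we consider three instances:
\begin{equation}\label{eq:three}
 f=f_{y,S,\tau},\qquad f'=f_{y',S',\tau+1/4},\qquad F=\max\{f,f'\}.
\end{equation}
The pieces of $f'$ are denoted $\ell_0,\ell'_1,\dots,\ell'_m$. Queries
to $F$ are answered in the same way from the list
$\ell_0,\dots,\ell_m,\ell'_1,\dots,\ell'_m$. Since
$\|y_+-y'_+\|_1=mr$, on $\cC$ we have
\begin{equation}\label{eq:diff}
 \Bigl|\max_{t\ge1}\ell'_t-\max_{t\ge1}\ell_t
 -\bigl(\tfrac14+a_S-a_{S'}\bigr)\Bigr|\le\xi.
\end{equation}

\subsection{What convexity forces}
\begin{lem}\label{lem:convex}
Let $\tilde F$ be convex and $KG$-Lipschitz on $\cC_d$, with
$|\tilde F-F|\le KGd$ on $\cC$. Put $w=\one_S+\one_{S'}$. Then
\begin{equation}\label{eq:rise}
 \tilde F(y'+\Lambda w)-\tilde F(y')\le-\tfrac78\Lambda.
\end{equation}
\end{lem}
\begin{proof}
The point $z=y'+Mw$ equals $M-\Lambda$ on $S$ and $M$ on $S'$. Thus
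$z\in\cC_d$ and $\pi_\cC(z)=z_+$. From \eqref{eq:pieces},
\[
 F(z_+)\le B(z_+)+\tau+\Lambda-M,\qquad F(y'_+)\ge B(y'_+)+\tau.
\]
Moreover $B(z_+)-B(y'_+)\le2\xi M$, and
$|\tilde F-F\circ\pi_\cC|\le2KGd$ on $\cC_d$. Therefore
\[
 \tilde F(z)-\tilde F(y')\le-M+\Lambda+2\xi M+4KGd\le-\tfrac78M.
\]
Convexity on the segment from $y'$ to $z$ gives \eqref{eq:rise}.
\end{proof}

\subsection{What a rule can see}
\begin{lem}\label{lem:hide}
Consider a rule of cost at most $q$ that is allowed $2^{N/5}$
preliminary queries, and a random move of any level $k<J$. Use the same
coins in all runs. With probability at least $1-1/M$, the rule returns
the same output on $(F,y)$ as on $(f,y)$. The same holds for $(F,y')$
and $(f',y')$.
\end{lem}
\begin{proof}
Fix the coins. Say that $x\in\cC$ is \emph{near $y$} if
$\omega\|x-y_+\|_1\le2M$. If $x$ is not near $y$, or not near $y'$, then
every piece of $F$ other than $\ell_0$ is at most
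$B(x)+\tau+\frac14+\xi-2M<\ell_0(x)$. At such a point $f$, $f'$ and $F$
all answer with $\ell_0$.

Put $\theta=8M/(\omega n)=8Mr\sqrt{m/n}$. By \eqref{eq:n},
\begin{equation}\label{eq:theta}
 120q\theta\le2^{12}Mq^{5/2}n^{-1/2}\le\tfrac12M^{-1/q}.
\end{equation}
If $x$ is near $y$ and $i$ is uniform in a set of at least $n/4$
coordinates, then
\begin{equation}\label{eq:typical}
 E|x_i-(y_+)_i|\le\theta.
\end{equation}

\Step{Step 1: The preliminary queries.}
Fix $x$. The vectors $y_+$ for which $x$ is near $y$ have mutual Hamming
distance at most $\theta n/2\le N/100$. There are at most
$(100e)^{N/100}\le2^{N/6}$ of them. On the other hand, $y_+$ is uniform
on a set of size at least $\binom n{n/4}^{mr}\ge2^{N/2}$. So $x$ is near
$y$ with probability at most $2^{-N/3}$.

Run the preliminary phase against $\ell_0$ alone. This gives a fixed
list of points. Except with probability $2^{N/5-N/3}\le1/(2M)$, none of
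them is near $y$, and the phase then proceeds identically on $\ell_0$,
$f$ and $F$. In Steps 2--4 we therefore consider the modified rule whose
preliminary queries are answered by $\ell_0$.

\Step{Step 2: Some group of $S$ stays low.}
Condition on $y$. We claim that, except with probability
$(24q\theta)^q$, every query $x$ of the run on $(f,y)$ that is near $y$
satisfies $a_S(x)\le1/8$.

Take a sequence $\mathbf t=(t_1,\dots,t_j)\in\{0,\dots,m\}^j$ with
$0\le j<q$. Let $x^{\mathbf t}$ be query number $j+1$, if there is one,
when the first $j$ queries are answered by
$\ell_{t_1},\dots,\ell_{t_j}$. Every actual query is of this form. The
point $x^{\mathbf t}$ depends only on those $S_t$ whose indices occur in
$\mathbf t$. At least $q$ indices do not occur, and the corresponding
sets are independent of each other and of $x^{\mathbf t}$.

If $x^{\mathbf t}$ is near $y$, then by \eqref{eq:typical} and Markov's
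inequality each of these sets has $x^{\mathbf t}(S_t)>1/8$ with
conditional probability at most $8\theta$. All of them do so with
probability at most $(8\theta)^q$. There are at most
$(m+1)^q\le(3q)^q$ sequences, which proves the claim.

\Step{Step 3: All groups of $S'$ stay high.}
Condition on $(y,S)$. This fixes the run on $(f,y)$. The coordinates of
$S'$ remain independent and uniform among the entries $1$ of their
columns, and each column has at least $n/4$ such entries.

Let $x$ be a query near $y$. By \eqref{eq:typical}, each $i\in S'$ has
$x_i<3/4$ with probability at most $4\theta$. Since $x\ge0$, the event
$x(S'_t)<1/2$ requires this for at least $q$ of the $3q$ coordinates of
$S'_t$. Its probability is at most $2^{3q}(4\theta)^q$. Taking a union
over groups and queries, all queries near $y$ satisfy
$a_{S'}(x)\ge1/2$, except with probability
$2q^2(32\theta)^q\le(96\theta)^q$.

\Step{Step 4: Comparing the runs at $y$.}
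Outside the exceptional events of Steps 2 and 3, \eqref{eq:diff} gives
\[
 \max_{t\ge1}\ell'_t(x)-\max_{t\ge1}\ell_t(x)
 \le\tfrac14+\tfrac18-\tfrac12+\xi<0
\]
at every query near $y$. Thus $F$ and $f$ give the same answer to every
query of the run on $(f,y)$, and the two runs coincide by induction. By
\eqref{eq:theta}, the total exceptional probability is at most
$1/(2M)+(120q\theta)^q\le1/M$.

\Step{Step 5: Comparing the runs at $y'$.}
By \eqref{eq:rev}, Steps 1 and 2 apply to $(f',y')$ as well. Outside
their exceptional events, every query $x$ near $y'$ has
$a_{S'}(x)\le1/8$. Since queries lie in $\cC$, we always have
$a_S(x)\ge0$. Now \eqref{eq:diff} gives
\[
 \max_{t\ge1}\ell'_t(x)-\max_{t\ge1}\ell_t(x)
 \ge\tfrac14-\tfrac18-\xi>0,
\]
so $F$ and $f'$ give the same answers.
\end{proof}

\begin{rem}[Passing to the unit cube]\label{rem:scale}
Suppose we are given a rule on $[0,1]^{N'}$ with radius
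$d'\le1/(128K)$. Let $n$ be the largest multiple of $4$ with
$N=mrn\le N'$, and assume that it satisfies \eqref{eq:n}. Apply the rule
to functions of the first $N$ coordinates, at points whose other
coordinates vanish, and discard the other coordinates of a vector
output. This gives a rule on $[0,1]^N$ with at most
$2^{N'/10}\le2^{N/5}$ preliminary queries. Rescaling arguments and
values preserves $K$, $\eps$ and the cost. It produces the $G$ and $d$
of \eqref{eq:par}, with $H=d/d'\ge128Kd\ge M$, since $G<2$.
\end{rem}

\subsection{Analysis of subgradient rules}
\begin{thm}[Lower bound for subgradients]\label{thm:grad}
Let $\cC=[0,1]^N$, $K\ge1$ and $0<d\le1/(128K)$. Consider a subgradient
rule with parameters $(K,\eps)$.
\begin{enumerate}
\item If its cost is at most an integer $q\ge1$ and
$N\ge C_0q^{10}K^{12}$, then
\[
 \eps\ge\frac1{20\sqrt q}.
\]
\item If $0<\eps\le1/40$ and $N\ge C_0\eps^{-20}K^{12}$, then its mean
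cost is at least $1/(2300K\eps)$.
\end{enumerate}
Both statements remain true if the requirement $\tilde f=f$ on $\cC$ is
weakened to $|\tilde f-f|\le KGd$ on $\cC$.
\end{thm}
\begin{proof}
For (1), take $\Lambda=8A$. Then $M=O(K^3q^{3/2})$, so the hypothesis on
$N$ ensures \eqref{eq:n}. By Remark~\ref{rem:scale} we may work in the
setting of Section~\ref{sub:family}. Take a random move of level $J-1$,
with $\tau=0$.

\Step{Step 1: An inequality between two subgradients.}
Let $\tilde F$ be the convex function that the rule associates with $F$.
Let $g$ and $g'$ be subgradients of $\tilde F$ at $y$ and $y'$ that are
within $\eps G$ of the mean outputs. Observe that
\[
 y'+\Lambda w=y+(\Lambda-1)\one_{S'},\qquad
 y'+\Lambda\one_S=y-\one_{S'},
\]
and that both points lie in $\cC_d$. Hence
\begin{align*}
 (\Lambda-1)\ip g{\one_{S'}}&\le\tilde F(y'+\Lambda w)-\tilde F(y),\\
 \Lambda\ip{g'}{\one_S}&\le\tilde F(y-\one_{S'})-\tilde F(y').
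\end{align*}
The Lipschitz bound gives
$\tilde F(y-\one_{S'})-\tilde F(y)\le A=\Lambda/8$. Adding the two
inequalities and using Lemma~\ref{lem:convex}, we obtain
\begin{equation}\label{eq:two}
 (1-1/\Lambda)\ip g{\one_{S'}}+\ip{g'}{\one_S}\le-\tfrac34.
\end{equation}

\Step{Step 2: Averaging over the unseen coordinates.}
Let $v$ be the output on $(f,y)$. Given $(y,S)$, it is independent of
$S'$. Each column of $y$ has at least $J$ entries $1$, so
$\|E[\one_{S'}\mid y,S]\|\le\sqrt{mr/J}$. Therefore
\[
 |E\ip v{\one_{S'}}|\le A/\sqrt J\le1/8.
\]
By Lemma~\ref{lem:hide}, replacing $v$ by the output on $(F,y)$ changes
this expectation by at most $2A/M\le1/32$. Replacing the mean of that
output by $g$ changes it by at most $\eps G\sqrt{mr}=3\eps\sqrt{2q}$.
Thus
\[
 |E\ip g{\one_{S'}}|\le\tfrac5{32}+3\eps\sqrt{2q}.
\]
The same bound holds for $|E\ip{g'}{\one_S}|$. Here we use the output on
$(f',y')$ and \eqref{eq:rev}, noting that each column of $y'$ has $J$
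negative entries. Taking expectations in \eqref{eq:two} gives
$3\eps\sqrt{2q}\ge\frac38-\frac5{32}=\frac7{32}$, which implies (1).

\Step{Step 3: The mean cost.}
Let $\bar q$ be the mean cost and put
$q=\lfloor(40\eps)^{-2}\rfloor\ge1$. Stop the rule, and return $0$,
whenever it attempts query number $q+1$. This happens with probability
at most $\bar q/q$. The resulting rule has cost at most $q$ and
parameters $(K,\eps+K\bar q/q)$. Since $\eps\le1/(40\sqrt q)$, part (1)
gives $\bar q\ge\sqrt q/(40K)$. Finally, $q\ge\frac12(40\eps)^{-2}$
yields (2).
\end{proof}

\subsection{Analysis of value rules}
\begin{thm}[Lower bound for values]\label{thm:value}
Let $\cC=[0,1]^N$, $K\ge1$ and $0<d\le1/(128K)$. If a value rule with
parameters $(K,\eps)$ has cost at most an integer $q\ge1$, and
$N\ge C_0q^9K^{4+4/q}$, then
\[
 \eps\ge\frac1{1300Kq}.
\]
\end{thm}
\begin{proof}
Take $\Lambda=1$. Then $M=O(K^2q)$, and again Remark~\ref{rem:scale}
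applies. For a uniform state $(y,S)$ of level $k$, let $V$ be the output
on $(f_{y,S,k/4},y)$, and define
\[
 e_k=E\bigl[V-f_{y,S,k/4}(y_+)\bigr].
\]
By Definition~\ref{def:rule}, $|e_k|\le KGd$.

\Step{Step 1: One move.}
Take a random move of level $k<J$, with $\tau=k/4\le M-1$. From
\eqref{eq:pieces},
\begin{equation}\label{eq:base}
\begin{aligned}
 F(y_+)&=f(y_+)=B(y_+)+\tau,\\
 F(y'_+)&=f'(y'_+)=B(y_+)+\tau+\tfrac14+\xi.
\end{aligned}
\end{equation}
In particular, the outputs on $(f,y)$ and $(F,y)$ lie in a common
interval of length $2KGd=M/32$. Let $\tilde F$ be the extension
associated with $F$. Lemma~\ref{lem:hide} gives
\[
 \bigl|E[\tilde F(y)-F(y_+)]-e_k\bigr|\le\eps Gd+\tfrac1{32}.
\]
By \eqref{eq:rev}, the same holds with $y'$ and $e_{k+1}$. As
$\Lambda=1$, we have $y'+w=y$, so Lemma~\ref{lem:convex} says that
$\tilde F(y')-\tilde F(y)\ge7/8$. Together with \eqref{eq:base}, this
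yields
\begin{equation}\label{eq:incr}
 e_{k+1}-e_k\ge\tfrac78-\tfrac14-\xi-\tfrac1{16}-2\eps Gd
 \ge\tfrac12-2\eps Gd.
\end{equation}

\Step{Step 2: Summing the moves.}
We have $e_J-e_0\le2KGd=2A\sqrt J\le J/4$. Summing \eqref{eq:incr} over
$0\le k<J$ therefore gives $\eps Gd\ge1/8$. Since
$Gd=A\sqrt J/K\le9A^2/K=162Kq$, the result follows.
\end{proof}

\begin{cor}[Optimality of SCE]\label{cor:dim}
Let $N\ge2$ and $d>0$. If a value rule or a subgradient rule on the
$N$-cube has parameters $(K,0)$ and cost $q$, then, for an absolute
constant $c_0>0$,
\[
 K\ge c_0\,\frac{N^{1/4}}{(q+\log N)^{9/4}}.
\]
\end{cor}
\begin{proof}
We may assume $K\le N$ and, by restriction, that $d$ is as small as we
wish. Given a subgradient rule, put $p=\pi_\cC(y)$, run the rule at a
uniform point of the segment $[p,y]$, and return $f(p)+\ip v{y-p}$. A
Lipschitz convex function on a segment is the integral of any choice of
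its subgradients. So this is a value rule with parameters $(K,0)$ and
cost at most $q+1$.

Apply Theorem~\ref{thm:value} with $q'=q+1+\lceil\log_2N\rceil$. Since
$\eps=0$, its hypothesis on $N$ must fail. Thus
$N<C_0(q')^9K^{4+4/q'}\le16C_0(q')^9K^4$.
\end{proof}

\begin{rem}[Consequence for SSGD]\label{rem:ssgd}
A step of SSGD uses a vector of norm at most $3G$. Its mean is the
gradient of a convex $3G$-Lipschitz function that is within
$3G\eps_{\rm sm}$ of the objective on $\cC$, where $\eps_{\rm sm}$ is
the smoothing radius. Take $\cC=[0,1]^N$, $\eps_{\rm sm}\le d=1/384$,
and a sampling distribution concentrated on one function. The last
assertion of Theorem~\ref{thm:grad} then applies with $K=3$.

Consequently, if the samples are available only on $\cC$, no replacement
for \eqref{eq:min}, for the penalty or for the smoothing produces such a
vector from the current sample at a cost independent of $N$. This holds
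even for the mean cost. If a bias $\eps G$ is tolerated, a step needs
$\Omega(\eps^{-2})$ queries in the worst case and $\Omega(\eps^{-1})$ in
expectation, in dimension polynomial in $1/\eps$.

These bounds concern the extension step. They do not restrict methods,
such as projected SGD, that need no extension. Nor do they cover a
procedure that adapts its extension to earlier evaluation points. The
bound on $\|v\|$ is also essential for the mean cost: taking
$p_j=2^{-j}$ in Theorem~\ref{thm:mean}, as in \cite{ACJJS21}, gives mean
cost and variance logarithmic in $1/\eps$, but loses that bound.
\end{rem}

\end{document}
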